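# Where Does the Nadaraya–Watson Extreme Learning Machine Saturate? Upper and Lower Bounds for Uniform Random Centers on the Cube

Claude

*Autonomous unpublished manuscript*

***Abstract*—An extreme learning machine (ELM) with $n$ Nadaraya–Watson neurons is known to learn $r$-smooth functions at an almost optimal rate when $r\le1$ and its width parameter satisfies $A\ge n^{1/d}\log n$. We determine how far this result extends when centers and inputs are uniform on the unit cube and $A$ exceeds a constant depending only on the dimension $d$. 1) For $r<1+d/2$, the expected squared approximation error is at most a constant times the sum of $n^{-2r/d}$, an explicit interior term and an explicit boundary term. 2) A linear target already forces the last two terms for every choice of output weights, the first up to a constant and the second up to an arbitrarily small power of $n$. 3) With the usual number of neurons, the optimal learning rate is therefore attainable below an explicit critical smoothness and unattainable above it. This threshold falls from $1+d/2$ to $1$ as $A$ grows from a constant to $n^{1/d}$. These lower bounds concern the untruncated network. For $A=n^{1/d}\log n$, we also prove that the truncated least squares estimator misses the optimal rate for every $r>1$.**

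***Index Terms*—Extreme learning machine (ELM), lower bounds, Nadaraya–Watson activation, random centers, saturation.**

## I. Introduction

A learning system should profit from the smoothness of the function it learns. From $m$ samples, an $r$-smooth function of $d$ variables can be estimated with squared error of order $m^{-2r/(2r+d)}$, and in the worst case no faster [2, Ch. 3]. Many systems follow this rate only up to a certain value of $r$, at which they are said to saturate.

The extreme learning machine (ELM) draws its hidden parameters at random and fits only the output weights. Liu, Lin, Fang and Xu [1, Th. 2] studied it with the Nadaraya–Watson activation
$$
e^{-A|x-t_j|}\Big/\sum_{i=1}^n e^{-A|x-t_i|}
$$
and independent uniform centers $t_j$. They proved that truncated least squares with $n=[m^{d/(2r+d)}]$ neurons attains the optimal rate up to a logarithm, provided that $r\le1$ and $A\ge n^{1/d}\log n$. Their proof takes the values of the target at the centers as output weights. Least squares may use much better weights, which raises three questions.

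(Q1) Is the condition $r\le1$ necessary at the width prescribed in [1]?

(Q2) Does another width allow smoother functions to be learned optimally?

(Q3) At which smoothness does this improvement stop?

Earlier work does not settle these questions. Normalized radial networks were analyzed in [3], [4]. Optimal rates for higher smoothness are known for other architectures, including iterated constructive networks [5] and random smooth sigmoidal features [6].

The closest results concern unnormalized kernels of fixed width. Johnson [7], [8] found that surface splines of order $s$ have $L^2$ approximation order $s+1/2$ on smooth bounded domains. His lower bound uses centers that stay away from the boundary. For Sobolev kernels, direct theorems beyond the native space are proved in [9], and matching inverse theorems for quasi-uniform centers in [10]. Independent centers are neither separated from each other nor kept away from the boundary. In our problem the width also varies with $n$, and the denominator is random and nonsmooth.

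We answer the three questions on the unit cube. Put $h=n^{-1/d}$ and $b=\min\{1,Ah\}$, and define
$$
\mathcal I=h^2b^{3d}\Lambda,\qquad \mathcal B=h^3b^{d-1},\qquad
\Lambda=\begin{cases}1,&d=1,\\ \log(2/b),&d=2,\\ b^{2-d},&d\ge3.\end{cases}\tag{1}
$$
Let $\mathcal A_r$ be the worst expected squared approximation error over $r$-smooth targets. For $A\ge A_0(d)$, every $\varepsilon>0$ and large $n$, we prove
$$
c\,(h^{2r}+\mathcal I+h^{\varepsilon}\mathcal B)\le\mathcal A_r\le C\,(h^{2r}+\mathcal I+\mathcal B).\tag{2}
$$
The lower bound holds for all $r>0$, and the upper bound for $r<1+d/2$. If $A=n^{\theta/d}$, the critical smoothness is thus
$$
r^*(\theta)=\min\Big\{1+\lambda_d(1-\theta)_+,\ \frac32+\frac{d-1}2(1-\theta)_+\Big\},\tag{3}
$$
where $\lambda_1=3/2$ and $\lambda_d=d+1$ for $d\ge2$. The widths of [1] give the smallest value, $r^*=1$. A large constant width gives $1+d/2$. The main new tool is a continuation inequality that needs no separation of the centers (Lemma 3).

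Section II describes the model. Section III proves the upper bound and answers (Q2). Section IV proves the lower bounds and answers (Q1) and (Q3). Section V concludes the paper.

## II. Nadaraya–Watson ELM: Model and Notation

### A. The Model

Let $X=[-\frac12,\frac12]^d$, and let $D=\{t_1,\dots,t_n\}$ consist of independent uniform points of $X$. For a nonrandom width $A$, the hypothesis space is
$$
\mathcal M=\Big\{\frac{\sum_j\alpha_je^{-A|x-t_j|}}{\sum_je^{-A|x-t_j|}}:\alpha\in\mathbf R^n\Big\}.
$$
Write $r=k+q$ with $k\in\mathbf N_0$ and $0<q\le1$. The class $\mathcal F^r$ consists of the functions on $\mathbf R^d$ whose derivatives of order at most $k$ are bounded by $1$ and whose derivatives of order $k$ are $q$-Hölder with constant $1$. Set
$$
\mathcal A(f)=E\inf_{v\in\mathcal M}\|f-v\|_{L^2(X)}^2,\qquad \mathcal A_r=\sup_{f\in\mathcal F^r}\mathcal A(f).
$$
We write $x_1$ for the first coordinate of $x$. A fixed positive multiple of $x_1$ agrees on $X$ with a member of $\mathcal F^r$.

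The sample $\mathbf z$ consists of $m\ge2$ independent pairs $(x,y)$, independent of $D$. We assume that $x$ is uniform on $X$ and that $|y|\le M$, where $M\ge1$. The regression function is $f_\rho$, and the risk of an estimator is its expected squared $L^2(X)$ distance from $f_\rho$. Let $f_{\rm ELM}$ be the least squares estimator in $\mathcal M$, and let $\pi_M$ be truncation at $\pm M$. By [2, Th. 11.3],
$$
E\|\pi_Mf_{\rm ELM}-f_\rho\|^2_{L^2(X)}\le CM^2\frac{n\log m}m+8\mathcal A(f_\rho).\tag{4}
$$
Conversely, every estimator with values in $\mathcal M$ has risk at least $\mathcal A(f_\rho)$.

### B. Rescaling

In the proofs we dilate space by $A\ge1$. The domain becomes $\Omega=[-A/2,A/2]^d$, the kernel becomes $K(x)=e^{-|x|}$, and the denominator becomes $S=\sum_jK(\cdot-t_j)$. The centers then have intensity $a^{-d}$, where $a=Ah$.

Let $\Omega_\ell=[-A/2-\ell,A/2+\ell]^d$. We write $\|\cdot\|$ for the norm of $L^2(\mathbf R^d)$, $\|\cdot\|_Q$ for that of $L^2(Q)$, and $\|\cdot\|_\sigma$ for the Fourier norm of the Sobolev space $H^\sigma(\mathbf R^d)$. Constants never depend on $n$, $m$ or $A$.

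Put $s=(d+1)/2$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Since $\widehat K$ is a multiple of $\langle\xi\rangle^{-2s}$, a multiple $L$ of $(1-\Delta)^s$ satisfies $LK=\delta_0$. We normalize the Sobolev norms so that $\|g\|_s^2=\langle Lg,g\rangle$.

Let $Y$ be the decaying fundamental solution of $1-\Delta$. Differentiating $\widehat K$ gives
$$
L(xK)=W:=-2s\nabla Y.
$$
The standard asymptotics of Bessel kernels give
$$
|W(x)|\le C|x|^{1-d}e^{-|x|/2},\qquad |W_1(x)|\ge c_R|x_1||x|^{-d}\quad(|x|\le R).\tag{5}
$$
Away from the origin, the convolution kernel of $L$ vanishes for odd $d$, and for every $d$ it is bounded by
$$
C|x|^{-2d-1}e^{-|x|/2}.\tag{6}
$$
We also use the mean value property. If $\psi$ is radial and supported in $B(0,R)$, and $(1-\Delta)\gamma=0$ on $B(z,R)$, then $(\gamma*\psi)(z)=\gamma(z)\int\psi(y)e^{y_1}dy$.

Fix a radial $\varphi\in C_c^\infty(B(0,1))$ with integral $1$ whose moments of orders $1,\dots,d+3$ vanish. For $0<\ell\le1$, let $\varphi_\ell=\ell^{-d}\varphi(\cdot/\ell)$ and
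$$
N_\ell(g)=\big\|\min\{1,\ell\langle\xi\rangle\}^{2s}\,\widehat g\,\big\|.
$$
Plancherel's theorem gives, for $0\le\sigma\le2s$,
$$
\|g-g*\varphi_\ell\|+\ell^{2s}\|Lg*\varphi_\ell\|\le CN_\ell(g),\qquad N_\ell(g)\le C\ell^\sigma\|g\|_\sigma.\tag{7}
$$
Finally, independence of the centers gives, for any function $\omega$ and any $x\in\Omega$,
$$
E\Big(\sum_j\omega(t_j)\Big)^2\le\Big(a^{-d}\!\int_\Omega|\omega|\Big)^2+a^{-d}\!\int_\Omega\omega^2,\tag{8}
$$
$$
P\{\operatorname{dist}(x,D)>R\}\le e^{-c(R/a)^d}.\tag{9}
$$

## III. Can Another Width Exploit Higher Smoothness?

To approximate $f$ from $\mathcal M$, we must approximate $fS$ by translates of $K$. We first approximate by potentials whose density is supported near $\Omega$, and then discretize the density.

### A. Two Lemmas

For a cube $Q$, let $P_Q$ be the $H^s$-orthogonal projection onto the functions vanishing on $Q$. Put
$$
\|g\|_*=\|Lg\|_{1-s}+A^{-1}\|x\,Lg\|_{1-s}.
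$$
Since $s\ge1$, we have $\|g\|_{s+1}\le C\|g\|_*\le C\|(1+|x|/A)Lg\|$. The next proof adapts the domain variation method of Savaré [11].

*Lemma 1:* For every cube $Q\supseteq\Omega$ and $0<\ell\le1$,
$$
N_\ell(P_Qg)^2\le C\ell^{2s+1}\|g\|_s\|g\|_*.
$$

*Proof:* Let $\Phi=P_Qg$. For $|z|\le A/2$ and $0\le\tau\le1$, the function $T_z\Phi(x)=\Phi(z+e^{-\tau}(x-z))$ vanishes on $Q$ by convexity. Hence
$$
\|T_z\Phi-\Phi\|_s^2=\|T_z\Phi\|_s^2-\|\Phi\|_s^2-2\langle Lg,T_z\Phi-\Phi\rangle.
$$
Scaling gives $\|T_z\Phi\|_s^2\le e^{d\tau}\|\Phi\|_s^2$. The derivative of $\langle Lg,T_z\Phi\rangle$ in $\tau$ is $-\langle(x-z)Lg,\nabla T_z\Phi\rangle$, whose modulus is at most $CA\|g\|_*\|\Phi\|_s$. Therefore
$$
\|T_z\Phi-\Phi\|_s^2\le CA\tau\|g\|_s\|g\|_*.
$$

Every $y$ with $|y|\le1/4$ equals $(1-e^{-\tau})z$ for some $|z|=A/2$ and $\tau\le4|y|/A$. Then $T_z\Phi=T_0[\Phi(\cdot+y)]$. As $T_0^{-1}$ is uniformly bounded on $H^s$,
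$$
\|\Phi(\cdot+y)-\Phi\|_s^2\le C\|T_z\Phi-T_0\Phi\|_s^2\le C|y|\,\|g\|_s\|g\|_*.
$$
Averaging over $|y|\le\ell/4$ and adding $\ell^2\|\Phi\|_s^2$, we obtain
$$
\int\min\{1,\ell\langle\xi\rangle\}^2\langle\xi\rangle^{2s}|\widehat\Phi|^2\le C\ell\|g\|_s\|g\|_*.
$$
The lemma follows because $2s\ge2$. ■

For $a\le1$, define the seminorm
$$
\mathcal K(g)=\inf\big\{\|g-K*\sigma\|_\Omega+a^{2s}\|\sigma\|:\ \operatorname{supp}\sigma\subset\Omega_a\big\}\le\|g\|_\Omega.
$$
The function $g-P_\Omega g$ equals $g$ on $\Omega$, and $L(g-P_\Omega g)$ is supported in $\Omega$. Take $\sigma=L(g-P_\Omega g)*\varphi_a$. Then (7) and Lemma 1 give
$$
\mathcal K(g)^2\le Ca^{2s+1}\|g\|_s\|g\|_*\le Ca^{2s+1}\|(1+|x|/A)Lg\|^2.\tag{10}
$$
We may first multiply $g$ by a smooth cutoff that equals $1$ on $\Omega$ and is supported in $2\Omega$. Since the commutator of $x$ and $L$ is a Fourier multiplier of order $2s-1$, this yields
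$$
\mathcal K(g)^2\le Ca^{2s+1}\|g\|_s\|g\|_{s+1}.\tag{11}
$$
In particular, the dyadic frequency blocks $g_j$ of $g$ satisfy $\mathcal K(g_j)\le C\min\{1,2^ja\}^{s+1/2}\|g_j\|$. Summing over $j$ gives
$$
\mathcal K(g)\le Ca^r\|g\|_{B^r_{2,\infty}},\qquad 0<r<s+\tfrac12=1+\tfrac d2.\tag{12}
$$

The next lemma uses the error kernels of DeVore and Ron [12]. As in [13], averaging local radii avoids the logarithm in the mesh norm.

*Lemma 2:* There is $a_0=a_0(d)\in(0,1)$ with the following property. Let $a\le a_0$, let $D'$ consist of at least $n/3$ centers with prescribed indices, and put $S'=\sum_{t\in D'}K(\cdot-t)$. For every nonrandom $g\in L^2$,
$$
E\inf_u\|(g-u)/S'\|_\Omega^2\le Ca^{2d}\mathcal K(g)^2,
$$
where $u$ ranges over the span of $K(\cdot-t)$, $t\in D'$.

*Proof:* Fix $x\in\Omega$. Counting the centers in $B(x,1)$ shows that $S'(x)\ge ca^{-d}$ outside an event of probability $e^{-ca^{-d}}$. Always $S'(x)\ge e^{-\operatorname{dist}(x,D')}$, so (9) gives $ES'(x)^{-8}\le C$ when $a_0$ is small. Hence $ES'(x)^{-4}\le Ca^{4d}$.

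Let $t\in\Omega_a$ and $R=2^ia\le1$. Choose a cube of side $R$ in $\Omega$ within distance $CR$ of $t$, and divide it into a sufficiently large fixed number of congruent subcubes. Suppose that each subcube meets $D'$. Then these centers form a norming set for polynomials of degree $d+1$. By duality, there are weights $w_j(t)$ on them with $\sum_j|w_j(t)|\le C$ that reproduce the value at $t$ of every such polynomial.

Let $R(t)$ be the first scale at which this happens. If there is none, put $R(t)=1$ and $w_j(t)=0$. Failure at scale $R$ has probability at most $Ce^{-c(R/a)^d}$, so $R(t)/a$ has bounded moments of all orders.

For $|\beta|\ge1$ we have $|\partial^\beta K(x)|\le C_\beta|x|^{1-|\beta|}$. Using the Lipschitz bound near $t$ and Taylor's formula elsewhere, we get
$$
\Big|K(x-t)-\sum_jw_j(t)K(x-t_j)\Big|\le CR(t)^{d+2}(a+|x-t|)^{-d-1}.
$$
Given $\sigma$, take $u=\sum_jK(\cdot-t_j)\int w_j\sigma$. The inequalities of Minkowski and Hölder give
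$$
\Big(E\Big|\frac{K*\sigma-u}{S'}(x)\Big|^2\Big)^{1/2}\le Ca^d\int\frac{a^{d+2}|\sigma(t)|}{(a+|x-t|)^{d+1}}\,dt.
$$
By Young's inequality, the right side has $L^2$ norm at most $Ca^{d}a^{2s}\|\sigma\|$. It remains to add $(g-K*\sigma)/S'$ and minimize over $\sigma$. ■

### B. The Upper Bound

*Theorem 1:* Let $0<r<1+d/2$ and $A\ge1$. Then
$$
\mathcal A_r\le C(h^{2r}+\mathcal I+\mathcal B),\qquad \mathcal A(x_1)\le C(\mathcal I+\mathcal B),
$$
where $C$ depends only on $r$ and $d$.

*Proof:* Let $f\in\mathcal F^r$ and $F=f(\cdot/A)$. Put $r_1=\min\{r,1\}$ and $r_2=\min\{r,2\}$.

Suppose first that $a>a_0$, and take $\alpha_j=F(t_j)$. By Jensen's inequality, the error at $x$ is at most $C(Z/A)^{r_1}$, where $Z=\sum_j|x-t_j|K(x-t_j)/S(x)$. With $R=\operatorname{dist}(x,D)$ and any $0<\eta\le a_0/2$,
$$
Z\le R+\sum_j(|x-t_j|-R)e^{-(|x-t_j|-R)}\le R+2e^{\eta R/a}\sum_je^{-\eta|x-t_j|/a}.
$$
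For small fixed $\eta$, the last two factors have bounded fourth moments. Thus $EZ^2\le Ca^2$ and $\mathcal A(f)\le Ch^{2r_1}$. This suffices, because $\mathcal I\asymp h^2$ in this range.

Now let $a\le a_0$. Put $F_0=F*\varphi$ and $F_1=F-F_0$. Taylor's formula gives
$$
\|F_1\|_{B^r_{\infty,\infty}}\le CA^{-r},\qquad|\nabla F_0|\le CA^{-r_1},\qquad|\partial^\beta F_0|\le C_\beta A^{-r_2}\quad(|\beta|\ge2).
$$
The function $(F(x)-F_0(t))K(x-t)$ is the sum of
$$
\begin{aligned}
g^1_t(x)&=F_1(x)K(x-t),\\
g^2_t(x)&=[F_0(x)-F_0(t)-\nabla F_0(t)\cdot(x-t)]K(x-t),\\
g^3_t(x)&=\nabla F_0(t)\cdot(x-t)K(x-t).
\end{aligned}
$$
Split the centers into two halves by index, and let $G_i$ be the sum of $g^i_t$ over one half. Conditionally on that half, Lemma 2 approximates $G_i$ using the other half. We then exchange the halves. Since $S\ge S'$, it suffices to bound
$$
J_i=A^{-d}a^{2d}E\,\mathcal K(G_i)^2,\qquad i=1,2,3.
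$$

*1) The Rough Part:* We have $G_1=F_1S''$, where $S''$ is the sum of the kernels over the half in question. Since $r<1+d/2$, the kernel $K$ lies in $H^r$. Separating mean and variance gives
$$
E\|S''\|_r^2\le a^{-2d}\|K*1_\Omega\|_r^2+n\|K\|_r^2\le Ca^{-2d}A^d.
$$
For $r>0$, Bony's decomposition [14, Ch. 2] gives $\|F_1S''\|_{B^r_{2,\infty}}\le C\|F_1\|_{B^r_{\infty,\infty}}\|S''\|_{B^r_{2,\infty}}$. By (12), $J_1\le Ca^{2r}A^{-2r}=Ch^{2r}$.

*2) The Quadratic Part:* For $|\beta|\le\lceil s+1\rceil$,
$$
|\partial^\beta g_t^2(x)|\le CA^{-r_2}(1+|x-t|^{3-|\beta|})e^{-|x-t|/2}.
$$
Because $\lceil s+1\rceil<3+d/2$, these are weak derivatives and the majorant lies in $L^1\cap L^2$. By (8), $E\|G_2\|_{s+1}^2\le CA^{d-2r_2}a^{-2d}$. Then (11) gives $J_2\le Ca^{d+2}A^{-2r_2}$. This is at most $Ch^{2r}$ if $r\le2$, and at most $Ca^{d+2}A^{-3}=C\mathcal B$ otherwise.

*3) The Linear Part:* Let $\sigma=LG_3*\varphi_a$, and write
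$$
G_3=(G_3-G_3*\varphi_a)+K*(\sigma1_\Omega)+K*(\sigma1_{\Omega^c}).
$$
By (7) and (10),
$$
\mathcal K(G_3)^2\le CN_a(G_3)^2+Ca^{d+2}\|(1+|x|/A)\sigma\|^2_{\Omega^c}.
$$
We have $|W*\varphi_a|\le C(a+|x|)^{1-d}e^{-|x|/2}$. Hence (8) gives $E\sigma(x)^2\le CA^{-2r_1}a^{-2d}e^{-\operatorname{dist}(x,\Omega)/4}$. The exterior term therefore contributes at most $Ca^{d+2}A^{-2r_1-1}$ to $J_3$.

Next,
$$
N_a(x_1K)^2\le C\int\min\{1,a\langle\xi\rangle\}^{4s}\langle\xi\rangle^{-4s-2}d\xi\le Ca^{2d+2}\Lambda.
$$
By independence, $EN_a(G_3-EG_3)^2\le CnA^{-2r_1}a^{2d+2}\Lambda$. This contributes at most $CA^{-2r_1}a^{3d+2}\Lambda$.

For the mean, put $V=1_\Omega\nabla F_0$. Then $N_a(EG_3)\le Ca^{2s-d}\|\sum_iW_i*V_i\|$. We use $\int W=0$ together with
$$
\|V(\cdot-z)-V\|\le CA^{d/2}\big(|z|A^{-r_2}+|z|^{1/2}A^{-r_1-1/2}\big).
$$
The resulting contribution is at most $Ca^{2d+2}(A^{-2r_2}+A^{-2r_1-1})$, which the earlier terms dominate.

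Finally, $a^{d+2}A^{-2r_1-1}$ and $A^{-2r_1}a^{3d+2}\Lambda$ equal $\mathcal B$ and $\mathcal I$ when $r\ge1$. They are $O(h^{2r})$ when $r<1$. For $f=x_1$, the same proof applies with $r_1=1$, $G_1=G_2=0$ and no terms involving $A^{-r_2}$. ■

## IV. Where Does the Improvement Stop?

In this section the rescaled target is $x_1$. For $v$ in the rescaled hypothesis space, the residual $U=(x_1-v)S$ has the form
$$
U=G+\sum_j\beta_jK(\cdot-t_j),\qquad G=\sum_j(x-t_j)_1K(x-t_j),\tag{13}
$$
with arbitrary real $\beta_j$. Consequently
$$
LU=\gamma+\sum_j\beta_j\delta_{t_j},\qquad\gamma=\sum_jW_1(\cdot-t_j),
$$
$$
\mathcal A(x_1)=A^{-d-2}E\inf_\beta\|U/S\|_\Omega^2.\tag{14}
$$
No choice of weights changes $\gamma$. The difficulty is that only the values of $U$ in $\Omega$ are controlled, while close centers may carry large cancelling weights.

### A. Continuation Across the Boundary

In this subsection, $d\ge2$, $A\ge10$ and $0<\ell\le1$. We assume that
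$$
\text{every ball of radius }\ell\text{ contains at most }k\text{ centers.}\tag{15}
$$
By a union bound, (15) fails with probability at most $n(C\ell/a)^{dk}$.

*Lemma 3:* There is $\delta=\delta(d)\in(0,1)$ such that every $U$ of the form (13) satisfies
$$
N_\ell(U)\le2N_\ell(U*\varphi_{\delta\ell})+C\|U\|_{\Omega_{4\ell}}.\tag{16}
$$
Moreover, for every $\eta>0$,
$$
\|U\|_{\Omega_{4\ell}}\le C_{k,\eta}\|U\|_\Omega+\eta N_\ell(U).\tag{17}
$$

*Proof:* Let $p=d+3$. The distribution $\nu=(1-\Delta)^{p/2}U$ is supported on $D$, and $U=c\widetilde K*\nu$ with $\widetilde K=(1+|x|)e^{-|x|}$. For multi-indices $|\kappa|\le p$, define $g_\kappa$ by
$$
\widehat g_\kappa=\overline{(i\ell\xi)^\kappa}\,\ell^p\widehat\nu\Big/\sum_{|\kappa'|\le p}|(\ell\xi)^{\kappa'}|^2.
$$
Then $\nu=\sum_\kappa\ell^{|\kappa|-p}\partial^\kappa g_\kappa$ and $\|g_\kappa\|\le CN_\ell(U)$. Put $\Theta=\sum_\kappa|g_\kappa|$. Its Hardy–Littlewood maximal function $\Theta^*$ satisfies $\|\Theta^*\|\le CN_\ell(U)$.

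The function $\widetilde K-1+|x|^2/2$ extends holomorphically to a polydisc of radius $c|x|$ about $x$, where it is $O(|x|^3)$. Cauchy's estimates give $|\partial^\mu\widetilde K(x)|\le C^{|\mu|}|\mu|!\,|x|^{3-|\mu|}$ for $|\mu|\ge3$.

Suppose that $R\le\ell$ and $\operatorname{dist}(z,D)\ge R$. In the identity $\partial^\mu U(z)=c\langle\nu,\partial^\mu\widetilde K(z-\cdot)\rangle$, we may insert a smooth cutoff that vanishes on $B(z,R/4)$ and equals $1$ outside $B(z,R/2)$. For $|\mu|\ge d+4$, integration by parts and summation over dyadic annuli give
$$
\begin{aligned}
|\partial^\mu U(z)|&\le C^{|\mu|}|\mu|!\sum_\kappa\ell^{|\kappa|-p}\int_{|y-z|\ge R/4}|g_\kappa(y)||y-z|^{3-|\mu|-|\kappa|}dy\\
&\le C^{|\mu|}|\mu|!\,R^{-|\mu|}\sup_{R'\ge R}(R')^{-d}\int_{B(z,R')}\Theta.
\end{aligned}\tag{18}
$$

If $x\notin\Omega_{2\ell}$, then (18) applies on $B(x,\ell)$ with $R=\ell$. The vanishing moments of $\varphi$ give $|U-U*\varphi_{\delta\ell}|(x)\le C\delta^{d+4}\Theta^*(x)$. Hence
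$$
\|U-U*\varphi_{\delta\ell}\|\le C\delta^{d+4}N_\ell(U)+C\|U\|_{\Omega_{3\ell}}.
$$
A small $\delta$ yields (16).

To prove (17), let $x\in\Omega_{4\ell}\setminus\Omega$ and $R=\operatorname{dist}(x,\Omega)/(4\sqrt d)\le\ell$. Choose a ball $B(y_0,2R)\subset\Omega$ with $|y_0-x|\le CR$, and consider the segments $[x,y]$ with $y\in B(y_0,R)$.

At most $Ck$ centers lie within distance $R$ of these segments, and none lies in $B(x,R)$. The points $y$ whose segment passes within $\delta'R$ of a given center form a set of measure at most $C(\delta')^{d-1}R^d$. Since $d\ge2$, we can choose $\delta'=\delta'(k,d)$ so that at least half of the points $y$ give segments at distance at least $\delta'R$ from $D$.

For such $y$, put $\phi(\tau)=U(x+\tau(y-x))$. By (18), $\phi$ extends holomorphically to a bounded convex neighborhood $\mathcal O$ of $[0,1]$ that depends only on $k$ and $d$. On $\mathcal O$ we have $|\phi^{(d+4)}|\le C_k\Theta^*(x)$. Fix $c_0=c_0(d)<1/2$ so that the part $\tau\ge1-c_0$ of each segment lies in $B(y_0,2R)$.

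For every $\eta'>0$, all holomorphic functions on $\mathcal O$ satisfy
$$
|\phi(0)|\le C_{k,\eta'}\int_{1-c_0}^1|\phi|+\eta'\sup_{\mathcal O}|\phi^{(d+4)}|.
$$
Otherwise there would be a sequence with $|\phi(0)|=1$, bounded derivatives of order $d+4$, and integrals tending to zero. Each member is a polynomial of degree at most $d+3$ plus a uniformly bounded function, and the integral bounds the polynomial. By Montel's theorem, a subsequence converges to a holomorphic function that vanishes on an interval but not at $0$. This is impossible.

Averaging over the admissible $y$ gives
$$
|U(x)|\le C_{k,\eta'}(U1_\Omega)^*(x)+C_k\eta'\Theta^*(x).
$$
The maximal inequality proves (17). ■

Define
$$
\widetilde\gamma=1_{\Omega_\ell^c}(\gamma*\varphi_{\delta\ell}),\qquad\Gamma=\|(1+|x|/A)\widetilde\gamma\|,\qquad\Phi_i=P_{\Omega_{i\ell}}(K*\widetilde\gamma)\quad(i=1,2).
$$
None of these depends on the output weights.

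*Lemma 4:* For every $U$ of the form (13) and every $\eta>0$,
$$
\|\Phi_1\|_s^2-\|\Phi_2\|_s^2\le C_{k,\eta}\ell^{-2s}\|U\|_\Omega^2+\eta\ell\Gamma^2,\tag{19}
$$
$$
\|U\|\le C_k(\ell^{-s}\|U\|_\Omega+\Gamma).\tag{20}
$$

*Proof:* Let $\widetilde U=U*\varphi_{\delta\ell}$. Outside $\Omega_\ell$ we have $L\widetilde U=\widetilde\gamma$, so $\Phi_i=P_{\Omega_{i\ell}}\widetilde U$. Take a smooth cutoff $\chi$ at scale $\ell$ that equals $1$ on $\Omega_{2\ell}$ and is supported in $\Omega_{3\ell}$. Since $(1-\chi)\widetilde U$ vanishes on $\Omega_{2\ell}$,
$$
\|\widetilde U-\Phi_2\|_s\le\|\chi\widetilde U\|_s\le C\ell^{-s}\|U\|_{\Omega_{4\ell}}.\tag{21}
$$
The last step interpolates between the integer orders $0$ and $2s$.

By (16), (7), (21) and Lemma 1,
$$
N_\ell(U)\le C\|U\|_{\Omega_{4\ell}}+C\ell^{s+1/2}\Gamma.
$$
Insert this in (17) and absorb the first term. For every $\eta>0$, we get
$$
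\|U\|_{\Omega_{4\ell}}\le C_{k,\eta}\|U\|_\Omega+\eta\ell^{s+1/2}\Gamma.
$$
Now (19) follows from (21) and
$$
\|\Phi_1\|_s^2-\|\Phi_2\|_s^2\le\|\widetilde U\|_s^2-\|\Phi_2\|_s^2=\|\widetilde U-\Phi_2\|_s^2.
$$
For (20), use $\|U\|\le CN_\ell(U)+C\|\widetilde U-\Phi_2\|_s+C\Gamma$. ■

### B. The Lower Bound

*Theorem 2:* There is $A_0=A_0(d)$ with the following property. For every $\varepsilon>0$ there are $c>0$ and $n_0$, depending only on $d$ and $\varepsilon$, such that
$$
\mathcal A(x_1)\ge c(\mathcal I+h^\varepsilon\mathcal B)\qquad(A\ge A_0,\ n\ge n_0).
$$
In the same range, the lower bound in (2) holds for every $r>0$, with a constant that also depends on $r$.

*Proof:* The bound $\mathcal A_r\ge ch^{2r}$ is classical. Add $2n$ disjoint congruent bumps of height $ch^r$ and diameter $ch$ with random signs. The mean squared distance of this sum from any $n$-dimensional space is at least half its squared norm.

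We turn to $\mathcal A(x_1)$, and may assume $\varepsilon<1/(2d)$. By (1),
$$
cb^{d+3}\le h\mathcal I/\mathcal B\le Cb^3.
$$
It therefore suffices to prove $\mathcal A(x_1)\ge ch^\varepsilon\mathcal B$ when $a\le h^{1/(d+3)}$, and $\mathcal A(x_1)\ge c\mathcal I$ when $a\ge h^{1/2}$.

*1) The Boundary Term:* If $d=1$, every member of $\mathcal M$ is constant to the right of the last center. The length of that part of $X$ has third moment at least $ch^3$, so $\mathcal A(x_1)\ge c\mathcal B$.

Let $d\ge2$ and $a\le h^{1/(d+3)}$. Put
$$
\ell=ah^{\varepsilon/(d+2)},\qquad\Gamma_0=a^{-d}A^{(d-1)/2}.
$$
For large fixed $k$, condition (15) holds with probability tending to $1$. So does the bound $\sup S\le Ca^{-d}$, by Chernoff's inequality on unit cubes.

We first identify $\widetilde\gamma$. If $\sigma_\pm$ denotes surface measure on the face $x_1=\pm A/2$, then
$$
E\gamma=2s\,a^{-d}\,Y*(\sigma_+-\sigma_-).
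$$
The integral of $Y$ over a hyperplane at distance $R$ from the origin is $e^{-R}/2$. Write $x=(x_1,x')$, and take a smooth $0\le\zeta(x')\le1$ compactly supported in the interior of the face. We require $\zeta=1$ at distance at least $\sqrt A$ from the rim, and $|\partial^\mu\zeta|\le C_\mu A^{-|\mu|/2}$. Define
$$
\gamma_0(x)=s\,a^{-d}\operatorname{sign}(x_1)\,e^{A/2-|x_1|}\,\zeta(x')\,1_{\{|x_1|>A/2\}}.
$$

On the part of $\Omega^c$ where $\zeta=1$, the difference $E\gamma-\gamma_0$ is at most $Ca^{-d}e^{-c\sqrt A-c\operatorname{dist}(x,\Omega)}$ in modulus. On the rest of $\Omega^c$, both functions are $O(a^{-d})$ and decay exponentially away from strips of area $O(A^{d-3/2})$ along the rims. Thus
$$
\|(1+|x|/A)(E\gamma-\gamma_0)\|_{\Omega^c}\le CA^{-1/4}\Gamma_0.
$$
For $x\notin\Omega_\ell$, the bound (5) gives $\operatorname{Var}\gamma(x)\le Ca^{-d}\ell^{1-d}e^{-\operatorname{dist}(x,\Omega)/4}$. The integral of this variance against $(1+|x|/A)^2$ is at most $Ca^d\ell^{1-d}\Gamma_0^2=o(\Gamma_0^2)$. Also $\widetilde\gamma=(1+O(\ell))\gamma$ outside $\Omega_\ell$, by the mean value property.

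Fix a small $\omega>0$, and then $A_0\ge\max\{10,C\omega^{-4}\}$. For large $n$, with probability at least $1/2$, the two events above occur and
$$
\|(1+|x|/A)(\widetilde\gamma-\gamma_0)\|_{\Omega_\ell^c}\le\omega\Gamma_0.\tag{22}
$$
We work on this event. Then $\Gamma\le C\Gamma_0$ and $\|\Phi_2\|_s\le C\Gamma_0$. To bound $\|\Phi_2\|_s$ from below, test $\widetilde\gamma$ against $\psi(x_1-A/2)\zeta(x')$, where $\psi\ge0$ is a fixed bump supported in $[3,4]$. This function vanishes on $\Omega_{2\ell}$ and has $H^s$ norm $O(A^{(d-1)/2})$. For small $\omega$, the pairing is at least $ca^{-d}A^{d-1}$. Hence $\|\Phi_2\|_s\ge c\Gamma_0$.

We now use a dilation of the kind that underlies Pohozaev identities [15]. For $0\le\tau\le\ell/A$, the function $\Psi_\tau=\Phi_2(e^\tau\cdot)$ vanishes on $\Omega_\ell$ and satisfies $\|\Psi_\tau\|_s^2\le e^\tau\|\Phi_2\|_s^2$. Put $J(\tau)=\langle\widetilde\gamma,\Psi_\tau\rangle$, so that $J(0)=\|\Phi_2\|_s^2$. Direct differentiation shows that
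$$
\|\operatorname{div}(x\gamma_0)+\tfrac A2\gamma_0\|_{\Omega^c}\le C\sqrt A\,\Gamma_0.
$$
Using (22) before and after an integration by parts, we find
$$
J'(\tau)=\langle\widetilde\gamma,x\cdot\nabla\Psi_\tau\rangle=\tfrac A2J(\tau)+O(A\omega\Gamma_0^2).
$$
If $\omega$ is small in terms of $d$, it follows that $J'\ge\frac A4\|\Phi_2\|_s^2$ on the whole interval. At $\tau=\ell/A$, the variational characterization of $\Phi_1$ gives
$$
\|\Phi_1\|_s^2\ge2J(\tau)-\|\Psi_\tau\|_s^2\ge\Big(1+\frac\ell2-\frac{2\ell}A\Big)\|\Phi_2\|_s^2.
$$

The left side of (19) is therefore at least $c\ell\Gamma_0^2$. Choosing $\eta$ small, we obtain $\|U\|_\Omega^2\ge c\ell^{d+2}\Gamma_0^2$ for all output weights. By (14) and $S\le Ca^{-d}$,
$$
\mathcal A(x_1)\ge cA^{-3}\ell^{d+2}=ch^\varepsilon\mathcal B.
$$

*2) Duality for the Interior Term:* Let $a\ge h^{1/2}$, so that $n\le A^{2d}$. In Steps 3 and 4 we construct a random $\Psi\in H^{2s}$, supported in $\frac34\Omega$ and vanishing on $D$, such that
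$$
\|\Psi\|_{L^1}\le A^Ce^{Ca},\qquad E\langle\gamma,\Psi\rangle\ge1,\qquad|\langle\gamma,\Psi\rangle|\le Cn^4E\langle\gamma,\Psi\rangle.\tag{23}
$$
We claim that any such function gives
$$
\mathcal A(x_1)\ge cA^{-d-2}\frac{(E\langle\gamma,\Psi\rangle)^2}{E\|SL\Psi\|^2}.\tag{24}
$$
Let $U$ attain the infimum in (14). Since $\Psi$ vanishes on $D$,
$$
\langle\gamma,\Psi\rangle=\langle U,L\Psi\rangle\le\|U/S\|_\Omega\|SL\Psi\|+\|U\|\,\|L\Psi\|_{\Omega^c}.
$$
For odd $d$ the last term is zero, and Cauchy–Schwarz gives (24).

For even $d$, take $\ell=h$ and choose $k$ so that (15) fails with probability at most $n^{-10}$. Optimality of $U$ gives $\|U\|_\Omega\le n\|x_1\|_\Omega\le A^C$, and (5) gives $\Gamma\le A^C$. Under (15), inequality (20) then yields $\|U\|\le A^C$. By (6) and $a=hA$, we have $\|L\Psi\|_{\Omega^c}\le e^{-cA}$ for large $n$. By (23), both the last term and the exceptional event are negligible. This proves (24).

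*3) The Range $a\le a_1$:* Here $a_1\ge1$ is a constant fixed in Step 4. Let $\psi\ge0$ be a smooth radial bump of integral $1$ supported in $B(0,1/2)$. For $z\in a\mathbf Z^d\cap\frac12\Omega$, put
$$
\psi_z=a^{-d}\psi\Big(\frac{\cdot-z}a\Big),\qquad c_z=1_{\{B(z,a)\cap D=\emptyset\}}\langle\gamma,\psi_z\rangle,\qquad\Psi=\sum_zc_z\psi_z.
$$
Then $\langle\gamma,\Psi\rangle=\sum_zc_z^2$, and the number of terms is comparable to $n$.

The ball $B(z,a)$ is empty with probability at least $c$. In that case the mean value property shows that $c_z$ is $\gamma(z)$ times a constant in $[1,C]$. Conditionally on emptiness, the centers are independent and uniform on $\Omega\setminus B(z,a)$. By (5),
$$
\int_{\Omega\setminus B(z,a)}W_1(z-t)^2dt\asymp\Lambda,\qquad\int_{|y|>a}W_1(y)^4dy\le Ca^{2-2d}\Lambda\le Ca^{-d}\Lambda^2.
$$
Since $W_1$ is odd, the conditional mean of $\gamma(z)$ is $O(a^{-d}e^{-cA})$. Expanding the second and fourth moments gives
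$$
Ec_z^2\ge ca^{-d}\Lambda,\qquad Ec_z^4\le C(a^{-d}\Lambda)^2.
$$
As $|c_z|\le Cn^2$, the conditions (23) hold.

Fourier inversion near $z$ and (6) away from $z$ give
$$
|L\psi_z(x)|\le Ca^{-2d-1}(1+|x-z|/a)^{-2d-1}.
$$
Also $ES(x)^4\le Ca^{-4d}$. The inequalities of Minkowski and Hölder now give $E\|SL\Psi\|^2\le CA^da^{-7d-2}\Lambda$. Since $E\langle\gamma,\Psi\rangle\ge cA^da^{-2d}\Lambda$, inequality (24) yields
$$
\mathcal A(x_1)\ge cA^{-2}a^{3d+2}\Lambda\ge c\mathcal I.
$$

*4) The Range $a>a_1$:* Call a center $t$ *isolated* if $t\in\frac12\Omega$ and $B(t,21a)$ contains no other center. Each center is isolated with probability at least $c$. Put
$$
w_t(x)=(x-t)_1e^{|x-t|}1_{B(t,a)}(x),\qquad\Psi=\sum_{t\text{ isolated}}\chi_t\,(K*w_t),
$$
where $\chi_t$ is a smooth cutoff equal to $1$ on $B(t,20a)$ and supported in $B(t,21a)$. Oddness gives $(K*w_t)(t)=0$, so $\Psi$ vanishes on $D$.

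We have $\|w_t\|_{L^1}\le Ce^{2a}$. Hence every fixed derivative of $(1-\chi_t)(K*w_t)$ is at most $Ce^{-12a}e^{-|x-t|/4}$. The kernel of $L$ is a compactly supported distribution plus a function bounded by $Ce^{-|x|/2}$. Therefore
$$
|L(\chi_t(K*w_t))-w_t|\le Ce^{-12a}e^{-|x-t|/4}.\tag{25}
$$

Let $\widetilde S=\sum_je^{-|x-t_j|/4}$. Since $a\ge1$, its moments at each point are bounded, also conditionally on one center. We have $S+|G|\le C\widetilde S$. If $t$ is isolated, the other centers contribute at most $Ce^{-5a}\widetilde S$ to $S$ and to $|G|$ on $B(t,a)$. The center $t$ itself contributes $\int_{|y|\le a}y_1^2\,dy=ca^{d+2}$ to $\langle G,w_t\rangle$. Thus, for $a_1$ large,
$$
E\langle\gamma,\Psi\rangle=E\langle G,L\Psi\rangle\ge n(ca^{d+2}-Ce^{-3a})\ge cna^{d+2}.
$$
The bound $\widetilde S\le n$ gives $|\langle\gamma,\Psi\rangle|\le Cn^2a^{d+2}$, so (23) holds.

The functions $w_t$ of isolated centers have disjoint supports, and $S|w_t|\le Ca(1+\widetilde S)$. Together with (25), this gives
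$$
E\|SL\Psi\|^2\le Cna^{d+2}+CE\!\int\widetilde S^4\le Cna^{d+2}.
$$
By (24), $\mathcal A(x_1)\ge cA^{-d-2}na^{d+2}=ch^2\ge c\mathcal I$. ■

### C. Consequences for Learning

*Corollary 1:* Let $n=[m^{d/(2r+d)}]$ and $A=n^{\theta/d+o(1)}\ge A_0$, where $\theta\ge0$. Let $r^*=r^*(\theta)$ be given by (3).

1) If $r<r^*$, then $\pi_Mf_{\rm ELM}$ has risk $O(m^{-2r/(2r+d)}\log m)$, uniformly over $f_\rho\in\mathcal F^r$. Some estimator with values in $\mathcal M$ attains this rate without the logarithm.

2) If $r>r^*$, there is $f_\rho\in\mathcal F^r$, linear on $X$, for which every estimator with values in $\mathcal M$ has risk at least $m^{-2r^*/(2r+d)-o(1)}$.

*Proof:* By (1), $\mathcal I+\mathcal B=h^{2r^*+o(1)}$, and $r^*\le1+d/2$. Theorem 1 and (4) give the first bound. If $\{\phi_j\}$ is an orthonormal basis of $\mathcal M$, the estimator
$$
\sum_j\Big(\frac1m\sum_{(x,y)\in\mathbf z}y\,\phi_j(x)\Big)\phi_j
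$$
has risk at most $M^2n/m+\mathcal A(f_\rho)$. Part 2 follows from Theorem 2. ■

Truncation takes an estimator out of $\mathcal M$, so (Q1) needs one more argument.

*Theorem 3:* Let $r>1$, $n=[m^{d/(2r+d)}]$ and $A=n^{1/d}\log n$. Let $y=f_\rho(x)=\lambda x_1$ with fixed $0<\lambda\le1$. For large $m$,
$$
E\|\pi_Mf_{\rm ELM}-f_\rho\|_{L^2(X)}^2\ge c\lambda^2m^{-2/(2r+d)}.
$$
Hence [1, Th. 2] does not extend to any $r>1$.

*Proof:* Here $a=\log n$. Fix a small $\varepsilon>0$ and put $\ell=n^{-\varepsilon}$. For large fixed $k$, condition (15) holds with probability tending to $1$, and it implies $S\le C_k\ell^{-d}$.

Let $\Pi_j=\prod_{i\ne j}\min\{1,|t_i-t_j|\}$. For $0<p<d$, conditioning on $t_j$ gives
$$
E\,\Pi_j^{-p}\le(1+C_pA^{-d})^n\le C_p'.
$$
Take $p$ close to $d$. By Markov's inequality and a union bound, $\min_j\Pi_j\ge hn^{-\varepsilon}$ with probability tending to $1$.

Let $u=\sum_j\alpha_jK(\cdot-t_j)$. For $d\ge2$, apply (20) to $G+Tu$ and let $T\to\infty$. This gives $\|u\|\le C_k\ell^{-s}\|u\|_\Omega$. For $d=1$, the same bound holds whenever no center is within $\ell$ of an endpoint, because $u$ is a single decaying exponential beyond each extreme center. That event also has probability tending to $1$.

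Let $\chi\in C_c^\infty(B(0,1))$ satisfy $\chi(0)=1$, and put
$$
\psi_j(x)=\chi\Big(\frac{x-t_j}\ell\Big)\prod_{0<|t_i-t_j|<\ell}\frac{(x-t_i)\cdot(t_j-t_i)}{|t_j-t_i|^2}.
$$
Then $\alpha_j=\langle u,L\psi_j\rangle$ and $\|L\psi_j\|\le C_k\ell^{-2s}/\Pi_j$. Returning to $X$, we conclude that with probability tending to $1$, every $v\in\mathcal M$ satisfies
$$
\|v\|_\infty\le\max_j|\alpha_j|\le n^{1/2+1/d+C\varepsilon}\|v\|_{L^2(X)},\tag{26}
$$
where $C$ depends only on $d$.

We use the following form of [16, Th. 1]. If $\|v\|_\infty^2\le H\|v\|_{L^2(X)}^2$ on an $n$-dimensional space, then with probability at least $1-2ne^{-cm/H}$ the empirical squared norm is at least $\frac12\|v\|_{L^2(X)}^2$ on that space. Since $m\ge n^{1+2r/d}$ and $r>1$, this probability tends to $1$ when $\varepsilon$ is small. The empirical norm of $f_{\rm ELM}$ is at most $1$. By (26), its output weights are then at most $n^2$.

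On the rescaled ball $B(t,a)$ around an isolated center, $f_{\rm ELM}$ therefore differs from a constant by at most $2n^3e^{-19a}=2n^{-16}$. So does $\pi_Mf_{\rm ELM}$. Each of these disjoint balls contributes at least $c\lambda^2h^{d+2}$ to the squared error on $X$. Their number is at most $n$ and has mean at least $cn$, so discarding an event of probability $o(1)$ preserves this order. The risk is thus at least $c\lambda^2h^2$. ■

### D. Remarks

1) If $Ah\ge h^{1/(d+3)}$, the interior term dominates the boundary term, and (2) is sharp up to constants. In particular, $\mathcal A(x_1)\asymp n^{-2/d}$ for all widths allowed in [1]. The logarithm in (1) for $d=2$ cannot be removed.

2) Since $\mathcal B\ge h^{d+2}$, no width $A\ge A_0$ gives an approximation order above $1+d/2$. This holds for every choice of output weights, including those given by Tikhonov regularization.

3) More neurons do not remove saturation for untruncated least squares. Let $d\ge2$, $A\ge A_0$, $n_0\le n\le m$ and $y=x_1\pm\frac12$ with independent fair signs. The features are linearly independent and analytic on the connected set $\operatorname{int}X\setminus D$. Hence the hidden layer output matrix $\mathbf H$ has full column rank almost surely. In an orthonormal basis of $\mathcal M$, the variance part of the risk is
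$$
\tfrac14E\operatorname{tr}(\mathbf H^T\mathbf H)^{-1}\ge\frac{n^2}{4E\operatorname{tr}\mathbf H^T\mathbf H}=\frac n{4m}.
$$
The bias part is at least $\mathcal A(x_1)$. By Theorem 2, the risk is at least $c_\varepsilon m^{-(d+2)/(2d+2)-\varepsilon}$ for all such $n$ and $A$.

## V. Conclusion

For uniform centers and inputs on the cube and widths $A\ge A_0(d)$, we have found the critical smoothness of the Nadaraya–Watson ELM. The restriction $r\le1$ of [1] is necessary at the width $n^{1/d}\log n$. Smaller widths extend the optimal range along the broken line (3), up to $r<1+d/2$, and the boundary prevents any higher approximation order.

Several questions remain open. We have not removed the factor $h^\varepsilon$ from the boundary term for $d\ge2$, treated the endpoint $r=1+d/2$, or proved lower bounds for $A<A_0$. Apart from Theorem 3, our lower bounds do not cover truncated networks.
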